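# A SMOOTHED MINIMUM DISTANCE ESTIMATE THAT IS CONSISTENT FOR EVERY TARGET CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed minimum distance method picks a density in a class $\mathcal G$ and a kernel estimate that are as close as possible in $L_1$. Cao and Devroye proved weak consistency when the kernel is tailored to $\mathcal G$ and $\mathcal G$ is not too rich. We show that both requirements can be dropped. Every standard kernel has an arbitrarily small signed perturbation for which the method is consistent, with exponential probability bounds, for all classes containing the true density. We need only a finite logarithmic moment, or any other moment fixed in advance, and we show that no kernel works without a restriction on the density. Under a mild condition on the bias, both errors are within an arbitrarily slowly growing factor of the error of the best kernel estimate. For an arbitrary kernel on $\mathbb R^d$, we also give necessary and sufficient conditions for consistency.

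**Keywords and phrases.** Minimum distance estimate, signed kernel, smoothing factor, strong consistency, oracle inequality.

**Mathematics Subject Classifications:** Primary 62G07; secondary 62G20.

## 1. Introduction.

Suppose that an unknown density is believed to lie in a certain class. One way to use this belief is to look for the member of the class and the kernel estimate that agree best. This is the smoothed minimum distance method of Cao, Cuevas and Fraiman (1995) and Cao and Devroye (1996). The danger is that the two may agree for the wrong reason, since a badly smoothed kernel estimate can itself resemble a member of the class. We show that a single kernel removes this danger for all classes. It takes small negative values, arranged so that a kernel estimate cannot be close to any density unless it is close to the true one.

Let $X_1,X_2,\ldots$ be i.i.d. with density $f$ and law $\mu$ on $\mathbb R^d$, and let $\mu_n$ be the empirical measure. Write $\|u\|=\int|u|$ and $u_h(x)=h^{-d}u(x/h)$. A *kernel* is any real integrable $K$ with $\int K=1$. We put
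$$\kappa=\|K\|,\qquad f_{nh}=K_h*\mu_n,\qquad J_n=\inf_{h>0}\|f_{nh}-f\|.$$
Given a class $\mathcal G$ of densities, an *estimate* is a measurable choice of $g_n\in\mathcal G$ and $H>0$ such that
$$\|g_n-f_{nH}\|\le\inf_{g\in\mathcal G,\,h>0}\|g-f_{nh}\|+\tau_n, \tag{1}$$
where the deterministic tolerances $\tau_n\ge0$ tend to zero. Exact minimizers are included, but we need not assume that they exist. With $\operatorname{dist}$ denoting $L_1$ distance, (1) gives
$$\|g_n-f_{nH}\|\le J_n+\operatorname{dist}(f,\mathcal G)+\tau_n. \tag{2}$$

THE KNOWN RESULT. Cao and Devroye (1996) work with the univariate scaling and take for $K$ an almost everywhere continuous density. Their main theorem says that $\|g_n-f\|$ and $\|f_{nH}-f\|$ tend to zero in probability if $f\in\mathcal G$ and the following hold.

(i) For each $\delta>0$, $\inf_{h\ge\delta}\operatorname{dist}(K_h*f,\mathcal G)>0$.

(ii) For each $M<\infty$ and $\epsilon>0$, there is $a>0$ such that, for large $n$,
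$$\mathbf P\Big\{\inf_{nh^d\le M}\operatorname{dist}(f_{nh},\mathcal G)\ge a\Big\}\ge1-\epsilon.$$

They check these conditions class by class, changing the kernel as needed. They observe that the method breaks down for large classes, such as the Lipschitz densities on the line, and they leave the rate of convergence open. We know of no later improvement of their theorem.

SIGNED KERNELS. Let $\mathcal D$ be the class of all densities. If $K\ge0$ and $\mathcal G=\mathcal D$, then every $h$ is a minimizer. A kernel that serves all classes must therefore take negative values. These help because, for any $u$ with $\int u=1$,
$$\operatorname{dist}(u,\mathcal G)\ge\operatorname{dist}(u,\mathcal D)=\|u\|-1=2\int u^-, \tag{3}$$
the distance to $\mathcal D$ being attained at $u^+/\int u^+$. The estimate $g_n$ is of course still a density in $\mathcal G$.

RELATED ESTIMATES. The double kernel method of Devroye (1989) uses the distance between two kernel estimates as a proxy for the error. We borrow that idea: our kernel makes such distances appear in the negative mass (3). Devroye and Lugosi (1996, 1997) select a smoothing factor by a different, combinatorial principle and come within a factor of three of the best one for all densities. We do not improve on that constant. Our subject is the joint minimization (1), to which their results do not apply.

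OTHER SOURCES. The equivalence of modes of convergence in Theorem 1 is modelled on the theorem of Devroye (1983a) for deterministic smoothing factors. The use of bounded differences for $L_1$ errors follows Devroye (1991).

## 2. The main results.

We first settle the case of a given kernel and a given class. Consider the following condition.

(i\*) For each $\epsilon>0$, $\inf\{\|g-K_h*f\|:\ h>0,\ g\in\mathcal G,\ \|g-f\|\ge\epsilon\}>0$.

Here $\inf\emptyset=\infty$. Since $K_h*f\to f$ as $h\to0$, (i) implies (i\*).

THEOREM 1. *Let $K$ be any kernel on $\mathbb R^d$, and let $f\in\mathcal G$. The following are equivalent.*

*A. Conditions (i\*) and (ii) hold.*

*B. For every estimate, $\|g_n-f\|\to0$ in probability.*

*C. For every estimate and every $\epsilon>0$, there is $c>0$ such that, for large $n$,*
$$\mathbf P\{\|g_n-f\|+\|f_{nH}-f\|>\epsilon\}\le e^{-cn}.$$

*Moreover, if $\int K^->0$, then (ii) holds for every $f$ and every $\mathcal G$.*

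In particular, the hypotheses of Cao and Devroye already give almost sure convergence. In B and C, "every estimate" covers all tolerances $\tau_n\to0$.

Our principal result removes the conditions on $\mathcal G$. Call a kernel $V$ *standard* if it is bounded, compactly supported and of bounded variation. The uniform and Epanechnikov kernels are standard, as are the usual polynomial kernels of higher order. Write $\beta(h)=\|V_h*f-f\|$.

THEOREM 2. *Fix a standard kernel $V$, a number $\theta\in(0,1)$, a nondecreasing unbounded function $w:[0,\infty)\to[0,\infty)$, and a sequence $\omega_n\to\infty$. There is a bounded kernel $K$ with $\|K-V\|\le\theta$ that has the following properties.*

*(a) For all densities $f$, all $n$ and all $h>0$,*
$$1-\theta\le\frac{\mathbf E\|f_{nh}-f\|}{\mathbf E\|V_h*\mu_n-f\|}\le1+\theta.$$

*(b) Let $f$ be any density with*
$$\mathbf E\,w(|X_1|)<\infty. \tag{4}$$
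*Then (i) and (ii) hold for every class. For each $\epsilon>0$ there are $\eta,c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$,*
$$\|g_n-f\|+\|f_{nH}-f\|\le\epsilon$$
*simultaneously for all classes with $\operatorname{dist}(f,\mathcal G)\le\eta$ and all pairs satisfying (1).*

*(c) Assume (4), and assume that for some integer $m\ge2$,*
$$\limsup_{h\downarrow0}\frac{\beta(h/m)}{\beta(h)}<1. \tag{5}$$
*Then almost surely, for all large $n$,*
$$\|f_{nh}-f\|\le\omega_n\|f_{nh}-g\|\quad\text{for all }h>0\text{ and all densities }g. \tag{6}$$
*Consequently, simultaneously for all classes $\mathcal G$,*
$$\max\big(\|g_n-f\|,\|f_{nH}-f\|\big)\le(1+\omega_n)\big(J_n+\operatorname{dist}(f,\mathcal G)+\tau_n\big). \tag{7}$$

One may take $w(r)=\log(1+r)$ and $\omega_n=\log\log n$. The kernel depends on none of $n$, $f$ and $\mathcal G$. Part (a) shows that (7) is not obtained by spoiling the benchmark $J_n$.

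Condition (5) holds whenever the bias is of the exact order of a power of $h$. This covers smooth densities as well as densities with jumps (Section 8). Section 7 shows that (4) cannot be omitted, and that $\omega_n$ in (6) cannot be replaced by a constant.

## 3. Proof of Theorem 1.

Below, $B(x,r)$ is a closed ball, $v$ is the volume of $B(0,1)$, and $c,C$ are positive constants that may change. We use the continuity of translations and dilations in $L_1$, and the fact that $\phi_h*u\to(\int\phi)u$ in $L_1$ as $h\to0$ for $\phi,u\in L_1$.

If replacing one observation changes a statistic $Z$ by at most $2b/n$, then by the inequality of McDiarmid (1989),
$$\mathbf P\{|Z-\mathbf EZ|\ge t\}\le2e^{-nt^2/(2b^2)}. \tag{8}$$
This applies, with $b=\kappa$, to the infimum of $\|f_{nh}-g\|$ over any nonempty deterministic set of pairs $(g,h)$. Such infima are measurable because $L_1$ is separable.

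LEMMA 1. *For every kernel and every density,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbf E\sup_{nh^d\ge M}\|f_{nh}-K_h*f\|=0.$$
*In particular, $\mathbf EJ_n\to0$.*

PROOF. Let $U$ be the uniform density on the unit cube. Given $\gamma>0$, choose $r$ such that $\|K-K*U_t\|\le\gamma$ for $t\le r$. If $h\ge b/r$, then $\|K_h-K_h*U_b\|\le\gamma$, and so
$$\|K_h*(\mu_n-\mu)\|\le2\gamma+\kappa\|U_b*(\mu_n-\mu)\|.$$
The variance of $U_b*\mu_n(x)$ is at most $U_b*f(x)/(nb^d)$. With $\Phi_\lambda(y)=\min(2y,\sqrt{y/\lambda})$, we obtain
$$\mathbf E\sup_{h\ge b/r}\|f_{nh}-K_h*f\|\le2\gamma+\kappa\int\Phi_{nb^d}(U_b*f). \tag{9}$$
Take $b^d=r^dM/n$. As $\Phi_\lambda$ is 2-Lipschitz, the integral tends to $\int\Phi_{r^dM}(f)$. This tends to zero as $M\to\infty$, by dominated convergence. For the last claim, take $h=n^{-1/(2d)}$. □

Let $\sigma_i$ be independent random signs, independent of the data. For fixed $n$ and $h$, define
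$$N(\phi)=\mathbf E\Big\|\frac1n\sum_{i=1}^n\sigma_i\phi_h(\cdot-X_i)\Big\|.$$

LEMMA 2. *Let $\phi,\chi\in L_1$ with $\chi\ne0$.*

*(a) $\frac12\mathbf E\|\phi_h*(\mu_n-\mu)\|\le N(\phi)\le2\mathbf E\|\phi_h*(\mu_n-\mu)\|+\|\phi_h*f\|/\sqrt n$.*

*(b) If $\phi$ is bounded with compact support, then $N(\phi)\le CN(\chi)$, where $C$ depends only on $\phi$ and $\chi$.*

*(c) $N(\chi)\ge c(1+nh^d)^{-1/2}$, where $c$ depends only on $\chi$ and $f$.*

PROOF. Part (a) is the usual symmetrization inequality (Ledoux and Talagrand, 1991, Lemma 6.3), combined with $\mathbf E|\sum\sigma_i|\le\sqrt n$.

For (b), note that $N$ is a translation invariant seminorm. It is also monotone in $|\phi|$, because $\mathbf E|\sum\sigma_ia_i|$ is even and convex in each $a_i$. For a large ball $B$, we have $|\chi|*I_B\ge\|\chi\|/2$ on the support of $\phi$. Hence
$$N(\phi)\le\frac{2\|\phi\|_\infty}{\|\chi\|}N(|\chi|*I_B)\le\frac{2\|\phi\|_\infty|B|}{\|\chi\|}N(\chi).$$

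By (b), it suffices to prove (c) for $\chi=I_{[-1,1]^d}$. Partition $\mathbb R^d$ into cubes $Q$ of side $h$, and put $p_Q=\mu(Q)$ and $Y_Q=\sum_i\sigma_iI_{[X_i\in Q]}$. Then $\mathbf EY_Q^2=np_Q$ and $\mathbf EY_Q^4\le np_Q(1+3np_Q)$. The same monotonicity and Hölder's inequality give
$$N(\chi)\ge\frac1n\sum_Q\mathbf E|Y_Q|\ge\sum_Q\frac{p_Q}{\sqrt{1+3np_Q}}.$$
The cubes with $p_Q>bh^d$ have total volume at most $1/b$. For some $b=b(f)$, their total probability is thus at most $1/2$. The sum is then at least $\frac12(1+3bnh^d)^{-1/2}$. □

By Jensen's inequality, $\|K_h*f-f\|\le\mathbf E\|f_{nh}-f\|$. Lemma 2 therefore yields
$$\mathbf E\|f_{nh}-f\|\ge\tfrac12\mathbf E\|f_{nh}-K_h*f\|\ge c(1+nh^d)^{-1/2}-\kappa/\sqrt n. \tag{10}$$

LEMMA 3. *Write $\Delta(h)=\operatorname{dist}(f_{nh},\mathcal G)$. Condition (ii) holds if*

*(a) $\liminf_n\mathbf E\inf_{nh^d\le\lambda}\Delta(h)>0$ for some $\lambda>0$, and*

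*(b) $\liminf_n\inf_{nh^d\le M}\mathbf E\Delta(h)>0$ for every $M$.*

*In particular, (ii) always holds for $\mathcal G=\{f\}$.*

PROOF. We have $|\Delta(h)-\Delta(h')|\le\|K-K_{h'/h}\|$. On the range $\lambda\le nh^d\le M$, the function $\Delta$ is therefore approximated, to any prescribed accuracy, by its values on a geometric grid whose size does not depend on $n$. Applying (8) to each grid value and to the infimum in (a) gives (ii).

For $\mathcal G=\{f\}$, (b) follows from (10). For (a), choose $R$ with $\int_{|x|>R}|K|\le1/4$. Outside the balls $B(X_i,Rh)$, the integral of $|f_{nh}|$ is at most $1/4$. Thus, for every sample,
$$\|f_{nh}-f\|\ge\tfrac34-\sup\{\mu(\Omega):|\Omega|\le vR^dnh^d\}. \tag{11}$$
This is at least $1/2$ when $nh^d$ is small. □

We now prove the equivalences in Theorem 1. Put
$$S_n(\epsilon)=\inf\{\|f_{nh}-g\|:\ h>0,\ g\in\mathcal G,\ \|g-f\|\ge\epsilon\}.$$
Values of $\epsilon$ for which this set is empty need no attention. We show that A, B and C are each equivalent to
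$$\liminf_n\mathbf ES_n(\epsilon)>0\quad\text{for every }\epsilon>0. \tag{12}$$

*A implies (12).* Let $\rho$ be the infimum in (i\*). By Lemma 1, there is $M$ such that, for large $n$, $\sup_{nh^d\ge M}\|f_{nh}-K_h*f\|\le\rho/2$ with probability at least $3/4$. Apply (ii) with this $M$ and probability $3/4$. Then $S_n(\epsilon)\ge\min(a,\rho/2)$ with probability at least $1/2$.

*(12) implies A.* For a fixed pair $(g,h)$ as in (i\*), Lemma 1 gives $\liminf_n\mathbf ES_n(\epsilon)\le\|K_h*f-g\|$. Hence (i\*) holds. Next, on the event $\inf_{nh^d\le M}\|f_{nh}-f\|\ge a$, we have
$$\inf_{nh^d\le M}\operatorname{dist}(f_{nh},\mathcal G)\ge\min\big(a/2,S_n(a/2)\big).$$
So (ii) follows from Lemma 3 for $\{f\}$, together with (12) and (8).

*(12) implies C.* Choose $\eta\in(0,\epsilon)$ with $\mathbf ES_n(\epsilon)\ge4\eta$ for large $n$. By (8) and Lemma 1, the event
$$\{S_n(\epsilon)>3\eta,\ J_n\le\eta\} \tag{13}$$
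has probability at least $1-e^{-cn}$ for large $n$. Suppose that it occurs and that $\tau_n\le\eta$. Let $(g_n,H)$ satisfy (1) for $\mathcal G$, or for any subclass of $\mathcal G$ within distance $\eta$ of $f$. Then (2) gives $\|g_n-f_{nH}\|\le3\eta<S_n(\epsilon)$. Hence $\|g_n-f\|<\epsilon$ and $\|f_{nH}-f\|<4\epsilon$. This proves C, and C clearly implies B.

*B implies (12).* Suppose that $\mathbf ES_n(\epsilon)\to0$ along a subsequence. Set $\tau_n=2\mathbf ES_n(\epsilon)+1/n$ along it, and $\tau_n=1/n$ elsewhere. Along the subsequence, $S_n(\epsilon)<\tau_n$ with probability at least $1/2$. On that event, some pair with $\|g-f\|\ge\epsilon$ satisfies (1), and we select the first one in a fixed countable dense set of such pairs. Otherwise we select, measurably, any pair satisfying (1). This estimate violates B. □

The last assertion of Theorem 1 is Lemma 4 below. We also record that under (i) and (ii), for every $\delta>0$,
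$$\liminf_n\ \inf_{h\notin[1/n,\delta]}\operatorname{dist}(f_{nh},\mathcal G)>0\quad\text{almost surely}. \tag{14}$$
Indeed, $h<1/n$ implies $nh^d\le1$. So (i), (ii) and Lemma 1 bound the expected infimum away from zero, and (8) and the Borel–Cantelli lemma give (14).

## 4. Condition (ii).

An isolated data point exposes the negative part of the kernel. This rules out undersmoothing, however rich the class.

LEMMA 4. *If $\int K^->0$, then for every $f$, condition (ii) holds for $\mathcal D$, and hence for every class.*

PROOF. We verify (a) and (b) of Lemma 3 for $\Delta(h)=\|f_{nh}\|-1=2\int f_{nh}^-$.

For (a), put $\gamma=(\kappa-1)/4>0$ and choose $R$ with $\int_{|x|>R}|K|\le\gamma$. Let $\pi_n$ be the fraction of data points that have another data point within distance $r=2R(\lambda/n)^{1/d}$. Delete their terms from $f_{nh}$, and restrict each remaining term to $B(X_i,Rh)$. Call the result $u$. If $nh^d\le\lambda$, the terms of $u$ have disjoint supports, so
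$$\|u\|\ge\kappa-\gamma-\kappa\pi_n,\qquad\|f_{nh}-u\|\le\gamma+\kappa\pi_n.$$
Thus $\inf_{nh^d\le\lambda}\Delta(h)\ge2\gamma-2\kappa\pi_n$. Since $n\mu(B(\cdot,r))\to v(2R)^d\lambda f$ in $L_1$,
$$\mathbf E\pi_n\le\int\min\big(1,n\mu(B(y,r))\big)f(y)\,dy\to\int\min\big(1,v(2R)^d\lambda f\big)f.$$
The limit is below $\gamma/(2\kappa)$ for small $\lambda$, which proves (a).

For (b), fix $M$, a bounded set $A$ with $\int_AK=-\alpha<0$, and a number $b$ with $\mu\{f\le b\}>1/2$. Choose a new $R$ so large that $A\subset B(0,R)$ and that $T(x)=|K(x)|I_{[|x|>R]}$ satisfies $|A|\,\|T\|\,b<\alpha/(4M)$. Put
$$p(y)=\mu(B(y,2Rh)),\qquad t(y)=\int_{y+hA}T_h*f.$$
As $h\to0$, we have $p/h^d\to v(2R)^df$ and $t/h^d\to|A|\,\|T\|f$ in $L_1$, and hence in $\mu$-probability. Let $C=v(2R)^db+1$. For all small $h$, the set
$$\Gamma=\{y:\ p(y)\le Ch^d,\ t(y)\le\alpha h^d/(4M)\}$$
therefore has $\mu(\Gamma)\ge1/2$.

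Let $n$ be large and $nh^d\le M$. Call $i$ *good* if $X_i\in\Gamma$ and $B(X_i,2Rh)$ contains no other data point. The sets $X_i+hA$ with $i$ good are disjoint, so
$$\int f_{nh}^-\ge-\sum_{i\text{ good}}\int_{X_i+hA}f_{nh}.$$
Given $X_1=y\in\Gamma$, the index 1 is good with probability $(1-p(y))^{n-1}\ge e^{-2CM}$. Given also that it is good, each other point has a density that is at most $2f$ and vanishes on $B(y,2Rh)$. For $x\in y+hA$ and $z\notin B(y,2Rh)$, we have $|K_h(x-z)|=T_h(x-z)$. The conditional mean of $\int_{y+hA}f_{nh}$ is therefore at most
$$-\frac\alpha n+2t(y)\le-\frac{\alpha}{2n}.$$
Summing over $i$ gives $\mathbf E\int f_{nh}^-\ge\alpha e^{-2CM}/4$, which proves (b). □

## 5. One kernel for condition (i).

We now construct the kernel of Theorem 2 and prove parts (a) and (b). For integers $m\ge1$, define
$$\psi^m=V_{1/m}-V_{1/m}*V.$$
These functions are bounded, are of bounded variation, and have integral zero. They and $V$ all vanish outside one ball $B(0,\rho)$.

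The Fourier transform of $\psi^m$ is $\hat V(t/m)(1-\hat V(t))$. Both factors are real analytic and not identically zero, so they are nonzero almost everywhere. Since $\hat f\ne0$ near the origin, we have $\psi_h^m*f\ne0$ and $\beta(h)>0$ for every density $f$ and every $h>0$. Put
$$L(h)=\mathbf E\|V_h*\mu_n-f\|,\qquad Q_m(h)=\mathbf E\|\psi_h^m*\mu_n\|.$$

LEMMA 5. *There are constants $C_m$, depending only on $V$ and $m$, such that for all $f$, $n$ and $h$,*
$$Q_m(h)\le C_mL(h),\qquad L(h)\le C_mQ_m(h)+(1+\|V\|)\beta(h/m).$$

PROOF. Jensen's inequality gives $\beta(h)\le L(h)$ and $\|\psi^m_h*f\|\le Q_m(h)$. By Lemma 2(a), it follows that
$$N(\psi^m)\le5Q_m(h). \tag{15}$$
With $u=V_h*\mu_n-f$, we have $\psi_h^1*\mu_n=u-V_h*u+(f-V_h*f)$. Hence $Q_1\le(2+\|V\|)L$. By Lemma 2(a,b),
$$Q_m(h)\le\|\psi_h^m*f\|+2N(\psi^m)\le\|V\|\beta(h)+CN(\psi^1).$$
Together with (15) for $m=1$, this proves the first inequality.

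Next, with $z=f-V_{h/m}*f$, we have $f-V_h*f=\psi_h^m*f+z-V_h*z$. Thus
$$\beta(h)\le Q_m(h)+(1+\|V\|)\beta(h/m).$$
The second inequality follows from this, from (15), and from $L(h)\le\beta(h)+2N(V)\le\beta(h)+CN(\psi^m)$. □

If $\phi$ has compact support and bounded variation, then $h\mapsto\phi_h\in L_1$ is Lipschitz in $\log h$. For smooth $\phi$ this follows from $h\,\partial_h\phi_h=-(d\phi+x\cdot\nabla\phi)_h$, and in general by mollification. Enlarge $C_m$ so that it also bounds $\|\psi^m\|$, $\|\psi^m\|_\infty$ and this Lipschitz constant for $\psi^m$.

THE CONSTRUCTION. We make four choices, in order.

1. Let $m_j$ be one plus the exponent of 2 in $j$. Then $m_j=1$ for odd $j$, and the value $m$ occurs among any $2^m$ consecutive indices.
2. Put $p_j=\theta2^{-j}/\max_{l\le j}C_{m_l}$. This sequence decreases, and $\sum_jp_jC_{m_j}\le\theta$.
3. Choose integers $n_1<n_2<\cdots$ with $n_k\ge1/p_k$ and with $\omega_n\ge k/p_{2k}$ for all $n\ge n_k$. Choose $r_j$ with $w(r_j)\ge n_j$. Necessarily $r_j\to\infty$.
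4. Put $a_0=0$, and choose $a_j\ge2a_{j-1}$ with $a_j>4(\rho+n_jr_j)$.

Fix a unit vector $e$ and define
$$K(x)=V(x)+\sum_{j\ge1}p_j\,\psi^{m_j}(x-a_je). \tag{16}$$
Then $K$ is bounded, $\int K=1$ and $\|K-V\|\le\theta$.

PROOF OF THEOREM 2(a). Translations preserve $L_1$ norms, so Lemma 5 gives
$$\mathbf E\|f_{nh}-V_h*\mu_n\|\le\sum_jp_jQ_{m_j}(h)\le\theta L(h).\qquad\square$$

The shifts $a_j$ thus cost nothing in risk. Their purpose is to carry each term to a place where nothing can cancel its negative part.

LEMMA 6. *If $\nu$ is a finite measure carried by $B(0,r_j)$ and $h\ge1/n_j$, then*
$$2\int(K_h*\nu)^-\ge p_j\|\psi_h^{m_j}*\nu\|.$$

PROOF. Expand $K_h*\nu$ by (16), counting $V$ as term 0. Term $l$ is supported in the ball with centre $ha_le$ and radius $h\rho+r_j<ha_j/4$. Since $|a_l-a_j|\ge a_j/2$ for $l\ne j$, the $j$-th ball meets no other. On that ball, $K_h*\nu$ is a translate of $p_j\psi_h^{m_j}*\nu$. This function has integral zero, so half of its norm comes from its negative part. □

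PROOF OF THEOREM 2(b). Let $\nu_j$ be the restriction of $\mu$ to $B(0,r_j)$. By (4),
$$\mathbf P\{|X_1|>r_j\}\le n_j^{-1}\,\mathbf E\big\{w(|X_1|)I_{[|X_1|>r_j]}\big\}=o(p_j).$$
Fix $h>0$ and let $j\to\infty$ through odd values. By Lemma 6,
$$2\int(K_h*f)^-\ge p_j\|\psi_h^1*\nu_j\|-2\kappa\,\mathbf P\{|X_1|>r_j\}=p_j\big(\|\psi_h^1*f\|-o(1)\big),$$
which is positive for large $j$. Hence $\|K_h*f\|>1$ for every $h$, and in particular $\kappa>1$.

The function $h\mapsto\|K_h*f\|=\|K*f_{1/h}\|$ is continuous and tends to $\kappa$ as $h\to\infty$. It is therefore bounded away from 1 on every $[\delta,\infty)$. By (3), condition (i) holds for $\mathcal D$, and so for every class. Lemma 4 gives (ii).

Finally, apply the proof of Theorem 1 to $\mathcal D$. The single event (13) then serves all classes within distance $\eta$ of $f$. □

## 6. The rate of convergence.

We need two preliminary facts.

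First, let $s\ge1$ be the *order* of $V$, that is, the degree of the first nonzero homogeneous part $P$ of the Taylor series of $1-\hat V$ at the origin. Choose $t$ with $P(t)\hat f(t)\ne0$. Then, for every density $f$ and all small $h$,
$$\beta(h)\ge|\hat f(t)|\,|1-\hat V(ht)|\ge ch^s. \tag{17}$$

Second, suppose that $Z(h)$ is Lipschitz in $\log h$ with constant $C$, and that it changes by at most $C/n$ when one observation is replaced. Here $C$ is deterministic and independent of $n$. Then
$$\sup_{1/n\le h\le1}|Z(h)-\mathbf EZ(h)|=O\big(\sqrt{\log n/n}\big)\quad\text{almost surely}. \tag{18}$$
To see this, apply (8) at the $O(n\log n)$ points of a grid of mesh $1/n$ in $\log h$, and use the Borel–Cantelli lemma.

PROOF OF THEOREM 2(c). Replacing $m$ in (5) by a suitable power, we find $\delta\in(0,1)$ such that $(1+\|V\|)\beta(h/m)\le\beta(h)/2$ and (17) both hold for $h\le\delta$. Since $\beta\le L$, Lemma 5 gives
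$$L(h)\le2C_mQ_m(h),\qquad h\le\delta.$$
By Lemma 5, (15) and Lemma 2(c), we also have $L(h)\ge c(1+nh^d)^{-1/2}$. Combined with (17), this gives
$$\inf_{h\le\delta}L(h)\ge cn^{-s/(2s+d)}. \tag{19}$$

Define
$$Z(h)=\|\psi_h^m*\mu_n\|,\qquad W(h)=\|V_h*\mu_n-f\|+\sum_jp_j\|\psi_h^{m_j}*\mu_n\|.$$
Then $\|f_{nh}-f\|\le W(h)$ and $\mathbf EW(h)\le2L(h)$, while $\mathbf EZ(h)\ge L(h)/(2C_m)$ for $h\le\delta$. Both $Z$ and $W$ satisfy the hypotheses of (18), the latter because $\sum_jp_jC_{m_j}\le\theta$. By (19), the deviations in (18) are uniformly negligible compared with $L(h)$. Hence almost surely, for large $n$,
$$\|f_{nh}-f\|\le3L(h)\le12C_mZ(h)\quad\text{for all }h\in[1/n,\delta]. \tag{20}$$

By (4) and the Borel–Cantelli lemma, almost surely $\max_{i\le n}w(|X_i|)\le n$ for large $n$. Define $k=k(n)$ by $n_k\le n<n_{k+1}$. Once $k\ge2^m$, there is $j\in(k,2k]$ with $m_j=m$. As $n<n_j\le w(r_j)$, the measure $\mu_n$ is carried by $B(0,r_j)$. Lemma 6 and (3) now give, for all $h\ge1/n$,
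$$\operatorname{dist}(f_{nh},\mathcal D)\ge p_jZ(h)\ge p_{2k}Z(h)\ge\frac{k}{\omega_n}Z(h).$$
Eventually $k\ge12C_m$, and then (20) proves (6) for $h\in[1/n,\delta]$.

For all other $h$, we have $\|f_{nh}-f\|\le\kappa+1$, while $\operatorname{dist}(f_{nh},\mathcal D)$ stays uniformly away from zero by (14). Since $\omega_n\to\infty$, (6) holds there as well.

Finally, (7) follows from (2), from (6) at the pair $(g_n,H)$, and from the triangle inequality. □

## 7. What no kernel can do.

THEOREM 3. *Let $K$ be any kernel.*

*(a) There is a density $f$ such that $K*f$ is a density different from $f$, and*
$$\limsup_n\mathbf P\{\|f_{n1}-K*f\|<J_n\}=1.$$
*Thus, for the two-point class $\mathcal G=\{f,K*f\}$, even exact minimization is inconsistent.*

*(b) If $\int K^2<\infty$ and $\int\sqrt f<\infty$, then almost surely*
$$\inf_{h>0}\frac{\operatorname{dist}(f_{nh},\mathcal D)}{\|f_{nh}-f\|}\to0.$$

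PROOF OF (a). We first build a density $q$ that $K$ barely changes. Put $P=|K|/\kappa$ and $\gamma=1/(10\kappa)$, and choose $R$ with $\int_{|y|>R}P\le\gamma$. Let $u$ be the density proportional to $e^{-\gamma|x|/R}$, and set
$$q=\sum_{k\ge0}\gamma(1+\gamma)^{-k-1}P^{*k}*u.$$
Then $P*q\le(1+\gamma)q$, and $q(x-y)\ge(1-\gamma)q(x)$ for $|y|\le R$. The second property gives $\int P(y)(q(x)-q(x-y))^+dy\le2\gamma q(x)$. The first then gives
$$\int P(y)\,|q(x)-q(x-y)|\,dy\le5\gamma q(x).$$
Consequently $K*q\ge q/2$ and $|K|*q\le2\kappa q$.

We now make $q$ rough, in the spirit of the slow convergence results of Devroye (1983b). Let
$$f=\frac{q(1+z)}{\int q(1+z)},\qquad z(x)=\frac1{4\kappa}\sum_{j\ge1}2^{-j}\cos(t_j\,e\cdot x).$$
Whatever the frequencies $t_j$, we have $|z|\le1/(4\kappa)$, so $f\le2q$ and $K*f\ge0$. Put $\epsilon_j=2^{-j}/(40\kappa)$, and make the following choices in order.

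1. By (9) with $b=r$, choose $n_j\uparrow\infty$ so that $\mathbf E\|f_{n_j1}-K*f\|\le\epsilon_j/j$ for all densities $f\le2q$.
2. By (11), choose $h_j>0$ so that $\|f_{n_jh}-f\|\ge1/2$ for all $h\le h_j$, all samples and all densities $f\le2q$.
3. By the Riemann–Lebesgue lemma, choose positive $t_j\ge2t_{j-1}$ so that $|\hat q(t)|\le\epsilon_j$ for $|t|\ge t_j/2$, and $|\hat K(t)|\le\epsilon_j$ for $|t|\ge h_jt_j$.

Expand the Fourier transform of $q(1+z)$ at $t_je$. One term equals $5\epsilon_j\hat q(0)=5\epsilon_j$. The others are values of $\hat q$ at points of norm at least $t_j/2$, with coefficients summing to at most $5/4$. As $\int q(1+z)\le5/4$, we get $|\hat f(t_je)|\ge3\epsilon_j$. For $h\ge h_j$, therefore,
$$\|f_{n_jh}-f\|\ge|\hat f(t_je)|-|\hat K(ht_je)|\ge2\epsilon_j.$$
So $J_{n_j}\ge2\epsilon_j$ for every sample. On the other hand, $\|f_{n_j1}-K*f\|<\epsilon_j$ with probability at least $1-1/j$. This also shows that $K*f\ne f$.

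PROOF OF (b). Fix $\lambda$, and let $nh^d=\lambda$, $Y=f_{nh}-K_h*f$ and $b=\int K^2$. Pointwise,
$$f_{nh}^-\le|K_h*f-f|+\min\big(|Y|,Y^2/(4f)\big).$$
Moreover, $\mathbf E|Y|\le2|K|_h*f$ and $\mathbf EY^2\le(K^2)_h*f/\lambda$. These two majorants converge in $L_1$, to $2\kappa f$ and $bf/\lambda$ respectively. By dominated convergence, with the first as dominating sequence,
$$\limsup_n\mathbf E\int f_{nh}^-\le\int\min\Big(\sqrt{bf/\lambda},\frac b{4\lambda}\Big).$$
The right side is $o(\lambda^{-1/2})$ as $\lambda\to\infty$, because $\int\sqrt f<\infty$. By (10), however, $\liminf_n\mathbf E\|f_{nh}-f\|\ge c(1+\lambda)^{-1/2}$. By (8), both bounds hold almost surely without the expectations. Now let $\lambda\to\infty$ through the integers. □

## 8. Examples: parametric classes.

Condition (5) holds if $\beta(h)\asymp h^\sigma$ as $h\to0$ for some $\sigma>0$. Here are two such cases.

A. The derivatives of $f$ of order $s$ are integrable functions or finite measures. Taylor's formula and (17) give $\sigma=s$.

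B. We have $d=1$, and $f$ is of bounded variation with a jump at some $x_0$. Then $\beta(h)=O(h)$. Also, $(V_h*f-f)(x_0+hy)$ converges for $y\ne0$ to a nonzero multiple of $(V*I_{[0,\infty)}-I_{[0,\infty)})(y)$. Fatou's lemma gives $\sigma=1$.

Suppose also that $\mathbf E|X_1|^p<\infty$ for some $p>d$. The Cauchy–Schwarz inequality with weight $(1+|x|)^p$ bounds $\int\sqrt{(V^2)_h*f}$ uniformly in $h\le1$. Hence $L(h)=O(h^\sigma+(nh^d)^{-1/2})$. Take $w(r)=\log(1+r)$ and $\tau_n\le1/n$. Theorem 2 and (8) then give, for every class containing $f$,
$$\|g_n-f\|+\|f_{nH}-f\|=O\big(\omega_nn^{-\sigma/(2\sigma+d)}\big)\quad\text{almost surely}. \tag{21}$$
The method does not need to know $\sigma$.

The perturbation can improve the rate by a power of $n$ even where (i) and (ii) already hold. Let $\mathcal G$ be the normal family on the line, $f$ the standard normal density, $V$ the Epanechnikov kernel, and $\tau_n\le1/n$. With the kernel (16), both errors are $O(\omega_nn^{-2/5})$ by (21).

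LEMMA 7. *In this example, with $K=V$, almost surely both errors are at least a positive constant times $n^{-2/9}$ for large $n$.*

PROOF. Conditions (i) and (ii) hold here by Lemmas 2 and 5 of Cao and Devroye (1996): neither $V$ nor any $V_h*f$ is an $L_1$ limit of normal densities, and two normal densities cross at most twice. All bounds below hold almost surely.

Let $g^h$ be the centred normal density with the same variance as $V_h*f$. The first three moments of $V$ agree with those of a normal density, so Taylor's formula gives $\|V_h*f-g^h\|\le Ch^4$. Using $h=n^{-1/9}$ in (1), together with (8), we find
$$\|g_n-f_{nH}\|=O(n^{-4/9}).$$
By (14), $H\to0$, and $H\ge1/n$ eventually.

The Kolmogorov distance between $f_{nH}$ and $V_H*f$ is at most that between $\mu_n$ and $\mu$, which is $O(\sqrt{\log n/n})$. The Kolmogorov distance between $g_n$ and $g^H$ is therefore $O(n^{-4/9}+H^4)$. Their $L_1$ distance is at most four times as large, by the crossing property. Hence
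$$\|f_{nH}-V_H*f\|=O(n^{-4/9}+H^4).$$
By (10) and (18), the left side is at least $c(1+nH)^{-1/2}-O(\sqrt{\log n/n})$. This forces $H\ge cn^{-1/9}$. Now (17) gives
$$\|f_{nH}-f\|\ge cH^2-O(n^{-4/9}+H^4)\ge c'n^{-2/9}.$$
The bound for $g_n$ follows from the triangle inequality. □

## 9. $\mathcal G$ is a large nonparametric class.

With $w(r)=\log(1+r)$, the one kernel (16) gives strong consistency for the log-concave densities on $\mathbb R^d$. It does the same for the unimodal densities and for the Lipschitz densities on the whole line, at every $f$ with a finite logarithmic moment.

Even $\mathcal G=\mathcal D$ is allowed. By (3), the method then picks $H$ by minimizing $\int|f_{nh}|$, and one may take $g_n=f_{nH}^+/\int f_{nH}^+$.

For light tails, a familiar kernel is enough for consistency. Let $K$ be a superkernel, meaning that $\hat K=1$ near the origin (see Devroye, 1992).

LEMMA 8. *If $K$ is a superkernel, and $f$ has all moments and is determined by them, then statement C of Theorem 1 holds for every class containing $f$.*

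PROOF. The characteristic function of a density has modulus less than one away from the origin. Hence $\kappa>1$, and (ii) holds by Lemma 4.

Suppose that (i\*) fails along a sequence of pairs $(g,h)$. The values of $h$ cannot accumulate at $0$, where $K_h*f\to f$. They cannot accumulate at $\infty$, where $\|K_h*f\|\to\kappa>1$. So some $K_h*f$ is a density other than $f$. Its characteristic function agrees with that of $f$ near the origin, so it has the same moments as $f$. This is a contradiction. □

## 10. When $f$ is not in $\mathcal G$.

The events in Theorem 2 do not depend on the class. The class may therefore vary with $n$, and even with the data. Under (4), both estimates are strongly consistent for any sequence $\mathcal G_n$ with $\operatorname{dist}(f,\mathcal G_n)\to0$ almost surely. For instance, $\mathcal G_n$ may consist of the normal mixtures with $k_n$ components, where $k_n\to\infty$ at any speed. No lower bound on the variances is needed. If (5) holds too, then (7) bounds the cost of the approximation. We make no consistency claim when $\operatorname{dist}(f,\mathcal G_n)$ stays away from zero.
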